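# Which Labeled Calculi Can Be Displayed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a labeled calculus for a tense logic, given by finitely many geometric rules, has a proper display calculus with the same theorems. This happens exactly when its logic is finitely axiomatizable and valid in all *shadows* of its frames. A shadow is the image of a partial bounded morphism that extends to a simulation. The same operation yields semantic characterizations of the displayable tense logics and of the displayable modal logics. The two cases differ sharply: Hughes's modal logic, which has no finite or canonical axiomatization, is displayed by two structural rules, while its tense version has no display calculus. Finally, one additional pair of structural connectives removes the obstruction. For each such labeled calculus we construct a display calculus with one additional pair, together with polynomial-time translations of cut-free derivations of formulae in both directions.

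## 1 Introduction

Many modal logics have no known cut-free Gentzen calculus, and the formalisms designed to fill this gap take different routes. Labeled calculi [18] put a Kripke frame into the sequent and turn frame conditions into rules. Display calculi [2, 21] add structural connectives that mirror the modalities. The first formalism is generally regarded as the more expressive, and translations out of it as the harder ones [17]. This paper locates the boundary between the two and shows what is needed to cross it. We use the following terms.

- **Labeled calculus:** the labeled rules for the minimal tense logic $\mathsf{Kt}$, with finitely many geometric rules. These may use equality and auxiliary predicates.
- **Display calculus:** the calculus $\mathsf{SKT}$ of [10], with finitely many proper structural rules. Its only nesting connectives are $\circ$ and $\bullet$, unless we say otherwise.
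- **Hidden pair:** a further pair of nesting connectives, with display rules but no logical rules.

Ciabattoni, Lyon, Ramanayake and Tiu [4] showed that a display sequent, taken up to the display rules, is a labeled sequent whose graph is a polytree. They translated display proofs into labeled proofs for general path axioms, and labeled proofs into display proofs for path axioms. They left the second direction open beyond path axioms, where their method no longer removes the cycles from labeled proofs. Lyon [16] gave polynomial translations for all primitive axioms, between display proofs and a special class of "strict" labeled proofs. Both works begin with axioms for which a display calculus is already known.

Kracht [14] proved that a tense logic has a display calculus exactly when it has a finite axiomatization by primitive formulae (see also [5, 11]). This condition ranges over all axiomatizations, so it cannot be read off a given labeled calculus. Less is known for modal logics. Kracht stated a modal analogue, but it is incorrect; a counterexample attributed to Wolter is examined in [19]. We know of no characterization that has replaced it. The difficulty is raised at the end of [4]: the connective $\bullet$ remains in the calculus after $\blacksquare$ has left the language, and it may add expressive power.

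We answer both questions with one operation on frames, called a shadow. Shadows are special subreductions, the maps behind Fine's subframe logics [9]. The closest analogue we know is Lauridsen's semantic characterization of the intermediate logics with structural hypersequent calculi [15]. We also show that $\bullet$ adds a great deal: a displayable modal logic need not have a finite axiomatization, or a canonical one.

We then add one hidden pair. Earlier extensions of display calculi enlarge the format of rules [6], or treat quantifiers and substitutions as infinitely many structural connectives [1]. We keep the format of rules and the language of formulae, and obtain polynomial translations for every labeled calculus. The labeled derivations may contain arbitrary cycles. The construction borrows the treatment of substitutions as modalities from algebraic logic (see [20]), and the coding of relations by oriented paths from [8].

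Section 2 introduces the calculi and Section 3 introduces shadows. Section 4 proves the characterizations, Section 5 gives the translations, and Section 6 discusses what remains open. The results are summarized below.

| Connectives | Formulae | What can be displayed | Theorem |
|---|---|---|---|
| $\circ,\bullet$ | tense | exactly the finitely axiomatizable canonical logics whose frames are closed under shadows | 4.1 |
| $\circ,\bullet$ | modal | exactly the logics of classes that are defined by one first-order sentence, are closed under shadows and disjoint unions, and reflect ultrafilter extensions | 4.4 |
| $\circ,\bullet$ and one hidden pair | tense | every labeled calculus, with polynomial cut-free translations both ways | 5.8 |

## 2 Display and Labeled Calculi for Tense Logics

Formulae are generated from countably many variables by
$$A::=p\mid\bar p\mid A\wedge A\mid A\vee A\mid\Box A\mid\Diamond A\mid\blacksquare A\mid\blacklozenge A,$$
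with $\neg,\to,\top,\bot$ defined as usual. A formula is *modal* if it contains neither $\blacksquare$ nor $\blacklozenge$. In a frame $(W,R)$, the white modalities refer to $R$ and the black ones to its converse. We write $\mathrm{TL}(K)$ and $\mathrm{ML}(K)$ for the tense and modal logics of a class $K$ of frames. All logics are normal. Bounded morphisms and generated subframes respect both directions of $R$ unless they are called modal.

We use the following facts from [3].

- Sahlqvist formulae are canonical and have first-order correspondents.
- (Goldblatt–Thomason.) An elementary class is definable by tense formulae iff it is closed under bounded morphic images, generated subframes and disjoint unions, and reflects ultrafilter extensions.
- Canonical models and $\omega$-saturated models are *modally saturated*. That is, if each finite part of a set of formulae holds at some successor of a world, then the whole set holds at one successor, and likewise for predecessors.

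### 2.1 Display Calculi

Sequents are given by $X::=\varepsilon\mid A\mid X,X\mid\circ\{X\}\mid\bullet\{X\}$. Comma is associative and commutative, with unit $\varepsilon$.

**Definition 2.1 (The calculus $\mathsf{SKT}$ [10]).**
$$\frac{}{X,p,\bar p}(\mathsf{id})\qquad\frac{X,A,B}{X,A\vee B}(\vee)\qquad\frac{X,A\quad X,B}{X,A\wedge B}(\wedge)\qquad\frac{X,Y,Y}{X,Y}(\mathsf c)\qquad\frac{X}{X,Y}(\mathsf w)$$
$$\frac{X,\circ\{Y\}}{\bullet\{X\},Y}(\mathsf{rf})\qquad\frac{X,\bullet\{Y\}}{\circ\{X\},Y}(\mathsf{rp})\qquad\frac{X,\circ\{A\}}{X,\Box A}(\Box)\qquad\frac{X,\circ\{Y,A\},\Diamond A}{X,\circ\{Y\},\Diamond A}(\Diamond)$$
The rules $(\blacksquare)$ and $(\blacklozenge)$ are the black versions of the last two.

A sequent describes a rooted polytree with formulae at its nodes. Here $\circ$ is an edge leaving the current node, and $\bullet$ is an edge entering it. The display rules $(\mathsf{rf})$ and $(\mathsf{rp})$ only move the root [4].

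A *structural rule* has finitely many premises, possibly none, and is built from structure variables, $\varepsilon$, comma and nestings. It is *proper* if no variable occurs twice in its conclusion and every variable of a premise occurs in its conclusion. Calculi with proper rules have the subformula property and admit cut [2].

A tense logic is *displayable* if it is the set of formulae derivable in some display calculus. A modal logic is *displayable* if it is the set of modal formulae derivable in one. In that case the rules $(\blacksquare)$ and $(\blacklozenge)$ are never used.

A formula is *positive* if it is built from variables, $\top,\bot,\wedge,\vee,\Diamond,\blacklozenge$. A *primitive axiom* is an implication between positive formulae. Kracht also requires that no variable be repeated in the antecedent, which makes no difference. One can rename the occurrences of $p$ in the antecedent to $p_1,\dots,p_n$ and replace $p$ in the consequent by $p_1\vee\dots\vee p_n$.

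**Theorem 2.2 (Kracht [14], in one-sided notation).** *A tense logic is displayable iff it extends $\mathsf{Kt}$ by finitely many primitive axioms.*

The rule for an axiom $A\to B_1\vee\dots\vee B_r$ in disjunctive normal form has premises $X,B_j$ and conclusion $X,A$, where $\wedge,\Diamond,\blacklozenge$ are read as comma, $\circ,\bullet$. Primitive axioms are Sahlqvist formulae.

### 2.2 Labeled Calculi

A *geometric theory* $T$ is a finite set of axioms
$$\forall\bar x\Big(\varphi_1\wedge\dots\wedge\varphi_k\to\bigvee_{j=1}^{r}\exists\bar y_j\,(\psi_{j1}\wedge\dots\wedge\psi_{jl_j})\Big),\qquad k,r\ge0.\tag{1}$$
The $\varphi$'s and $\psi$'s are atoms over $R$, equality, and possibly other predicates of positive arity. We assume that each existential variable occurs in its disjunct. We also assume that $T$ contains the reflexivity and replacement axioms for equality. The *frames of $T$* are the $R$-reducts of its models, and $\mathrm{TL}(T)$ is their logic.

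**Definition 2.3 (The calculus $\mathsf{G3Kt}+T$).** A labeled sequent is a finite set of atoms and labeled formulae $x:A$. It is initial if it contains both $x:p$ and $x:\bar p$. Read from conclusion to premises, each rule adds items as follows.

| If the sequent contains | add |
|---|---|
| $x:A\vee B$ | $x:A$ and $x:B$ |
| $x:A\wedge B$ | $x:A$ in one premise, $x:B$ in the other |
| $x:\Box A$ (resp. $x:\blacksquare A$) | $y:A$ and $Rxy$ (resp. $Ryx$), with $y$ fresh |
| $x:\Diamond A,\,Rxy$, or $x:\blacklozenge A,\,Ryx$, or $x:A,\,x=y$ | $y:A$ |
| an instance of the antecedent of (1) | in premise $j$, the atoms of disjunct $j$, with $\bar y_j$ fresh |

In the last rule, $\bar x$ is instantiated by labels of the conclusion.

This is the usual calculus in cumulative form. It derives $x:A$ iff $A\in\mathrm{TL}(T)$ (see [4, 7, 18]). All derivations in this paper are cut-free trees, and their size is their number of symbols.

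## 3 Shadows of Frames

**Definition 3.1 (Shadow).** Let $G$ and $F$ be frames. A relation $Z\subseteq G\times F$ is a *simulation* if, whenever $aZw$ and $b$ is a successor (predecessor) of $a$, there is a successor (predecessor) $v$ of $w$ with $bZv$.

We call $F$ a *shadow* of $G$ if there are a simulation $Z$ and a partial map $f$ from $G$ onto $F$ such that, for every $a\in\operatorname{dom}f$:

1. $Z(a)=\{f(a)\}$;
2. every successor (predecessor) of $f(a)$ is $f(b)$ for some successor (predecessor) $b\in\operatorname{dom}f$ of $a$.

We write $\mathrm{Sh}\,K$ for the class of shadows of members of $K$.

The map $f$ is then a bounded morphism from the subframe on $\operatorname{dom}f$ onto $F$. Bounded morphic images and generated subframes are shadows. What is new is that a deleted world may be imitated by a set of worlds.

**Example 3.2.** Let $\Delta$ be the symmetric irreflexive triangle on $\{1,2,3\}$. Form $\Delta^+$ by joining each $i$, in both directions, to a new reflexive world $\ell_i$. Let $f$ be the identity on $\Delta$, and put $Z(i)=\{i\}$ and $Z(\ell_i)=\Delta\setminus\{i\}$. The two members of $Z(\ell_i)$ are adjacent to $i$ and to each other. Hence $Z$ is a simulation, and $\Delta$ is a shadow of $\Delta^+$.

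The formula
$$\eta=\Diamond\bigwedge_{i=1}^{3}(\Box p_i\to p_i)$$
is valid in $\Delta^+$, since every world has a reflexive successor. It fails in $\Delta$ when each $p_i$ is false exactly at $i$.

**Lemma 3.3.** *A primitive axiom valid in $G$ is valid in every shadow $F$ of $G$.*

*Proof.* Given a valuation $V$ on $F$, interpret $p$ in $G$ as $f^{-1}(V(p))$. For positive $C$, induction on $C$ gives two facts:

- If $C$ holds at $f(a)$, it holds at $a$. This uses condition 2.
- If $C$ holds at $a$ and $aZw$, it holds at $w$. This uses condition 1 for variables and the simulation property for diamonds.

Let $A\to B$ be primitive and valid in $G$, and let $A$ hold at $w=f(a)$. Then $A$ holds at $a$, so $B$ holds at $a$, and hence at $w$. ∎

For a tense logic $L$, let $L^\circ$ be the logic axiomatized by all primitive axioms in $L$. Let $F$ be the canonical frame of $L^\circ$. Fix a substitution $\theta$ that maps the variables *onto* the set of all formulae. For $w\in F$, put
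$$t(w)=\{A\text{ positive}:\theta A\in w\},\qquad\Gamma_w=t(w)\cup\{\neg B:B\text{ positive},\ B\notin t(w)\}.$$

**Lemma 3.4.** *The set $\Gamma_w$ is $L$-consistent. If it holds at a world of a modally saturated model on a frame $G$, then the connected component $F_w$ of $w$ is a shadow of $G$.*

*Proof.* Among positive formulae, $t(w)$ is closed under finite conjunctions and its complement under finite disjunctions. If $\Gamma_w$ were inconsistent, $L$ would therefore contain a primitive axiom $A\to B$ with $A\in t(w)$ and $B\notin t(w)$. But then $\theta A\to\theta B\in L^\circ\subseteq w$, a contradiction.

Every formula is $\theta p$ for some $p$, and the worlds of $F$ are maximal consistent sets. Therefore
$$t(v)\subseteq t(v')\quad\text{implies}\quad v=v'.\tag{2}$$
For $a\in G$, let $s(a)$ be the set of positive formulae true at $a$. For $v\in F_w$, put $aZv$ iff $s(a)\subseteq t(v)$, and $f(a)=v$ iff $s(a)=t(v)$. By (2), $f$ is a partial function and satisfies condition 1.

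To see that $Z$ is a simulation, suppose $aZv$ and $aRb$. For every $A\in s(b)$ we have $\Diamond A\in s(a)$, so $\Diamond\theta A\in v$. Saturation of the canonical model gives a successor $v'$ of $v$ with $s(b)\subseteq t(v')$. Predecessors are treated in the same way.

For condition 2, suppose $f(a)=v$ and $vRv'$. Then $\Diamond A\in s(a)$ for every $A\in t(v')$. Saturation of the model on $G$ gives a successor $b$ of $a$ with $t(v')\subseteq s(b)$. Since $Z$ is a simulation, $s(b)\subseteq t(v'')$ for some $v''$. By (2) we have $v''=v'$, so $f(b)=v'$. Predecessors are again symmetric.

By hypothesis $w$ is in the range of $f$. Condition 2 then shows that $f$ is onto $F_w$. ∎

**Theorem 3.5.** *If $K$ is the class of $R$-reducts of the models of a first-order theory, then $\mathrm{TL}(K)^\circ=\mathrm{TL}(\mathrm{Sh}\,K)$.*

*Proof.* Lemma 3.3 gives the inclusion from left to right. Conversely, let $L=\mathrm{TL}(K)$ and $A\notin L^\circ$. Then $A$ fails in some component $F_w$. Every finite part of $\Gamma_w$ is satisfiable in $K$. By compactness, $\Gamma_w$ holds at a world of an $\omega$-saturated model whose frame is in $K$. Lemma 3.4 gives $F_w\in\mathrm{Sh}\,K$. ∎

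## 4 From Labeled to Display Calculi

### 4.1 Tense Logics

**Theorem 4.1.**

1. *For a geometric theory $T$, some display calculus has the same theorems as $\mathsf{G3Kt}+T$ iff $\mathrm{TL}(T)$ is finitely axiomatizable and valid in every shadow of a frame of $T$.*
2. *A tense logic is displayable iff it is finitely axiomatizable and canonical, and its class of frames is closed under shadows.*

*Proof.* By Theorem 2.2, $L$ is displayable iff it is finitely axiomatizable and $L=L^\circ$. Indeed, finitely many members of $L^\circ$ already follow from finitely many primitive axioms in $L$. Part 1 now follows from Theorem 3.5.

In part 2, necessity follows from Sahlqvist's theorem and Lemma 3.3. For sufficiency, each $\Gamma_w$ holds somewhere in the canonical model of $L$, whose frame validates $L$. By Lemma 3.4 and the closure assumption, every $F_w$ validates $L$. Hence $L\subseteq L^\circ$. ∎

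**Corollary 4.2.** *If $T$ has no existential quantifiers, then $\mathrm{TL}(T)$ is displayable iff it is finitely axiomatizable.*

*Proof.* The frames of $T$ are closed under subframes. So each of their shadows is a bounded morphic image of a frame of $T$. ∎

The corollary allows disjunction, equality and cyclic antecedents. It fails once existential quantifiers are present.

**Example 4.3.** Let $T$ say that $R$ is symmetric, that each world has at most three successors, and that each world has a reflexive successor. Let $L$ extend $\mathsf{Kt}$ by $\eta$ and the Sahlqvist axioms for the first two conditions. Then $L$ is valid in the frames of $T$.

The canonical frame of $L$ is a frame of $T$. To check the third condition, list the successors of a world as $y_1,y_2,y_3$, with repetitions if needed; $\eta$ ensures that there is one. If all were irreflexive, we could choose $A_i$ with $\Box A_i\in y_i$ and $A_i\notin y_i$, contradicting an instance of $\eta$.

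So $L=\mathrm{TL}(T)$ is finitely axiomatizable and canonical. It is not displayable, because $\Delta^+$ is a frame of $T$ and its shadow $\Delta$ refutes $\eta$.

### 4.2 Modal Logics

Call a class of frames a *display class* if it is defined by one first-order sentence, is closed under shadows and disjoint unions, and reflects ultrafilter extensions.

**Theorem 4.4.**

1. *A class of frames is defined by finitely many primitive axioms iff it is a display class.*
2. *A modal logic is displayable iff it is $\mathrm{ML}(K)$ for a display class $K$.*
3. *A finitely axiomatizable modal logic is displayable iff it is $\mathrm{ML}(K)$ for an elementary class $K$ closed under shadows.*

*Proof.* (1) Necessity follows from Sahlqvist's theorem, Lemma 3.3 and the Goldblatt–Thomason theorem. Conversely, a display class $K$ meets the Goldblatt–Thomason conditions, so it is defined by $\mathrm{TL}(K)$. By Theorem 3.5 this logic is axiomatized by primitive axioms. Their first-order correspondents imply the sentence defining $K$, and by compactness finitely many of them do.

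(2) This follows from part 1, Theorem 2.2 and Sahlqvist completeness.

(3) Necessity follows from part 2. Conversely, let $L=\mathrm{ML}(K)$ with $K$ as stated. By Theorem 3.5, $L\subseteq\mathrm{TL}(K)^\circ$. So the finitely many axioms of $L$ follow from a finite set $P$ of primitive axioms valid in $K$. The modal fragment of $\mathsf{Kt}+P$ contains $L$ and is contained in $\mathrm{ML}(K)=L$. ∎

**Corollary 4.5.** *A modal logic that contains $\mathsf{K4}+(\Box\Diamond p\to\Diamond\Box p)$ and is valid in all finite reflexive linear orders is not displayable. In particular, $\mathsf{S4.1}$ is not displayable.*

*Proof.* Suppose the logic is $\mathrm{ML}(K)$ for a display class $K$. The frames of $K$ are transitive. For $q_i=p_i\wedge\bigwedge_{j\le n,\,j\ne i}\neg p_j$, the formula $q_1\wedge\Diamond(q_2\wedge\dots\wedge\Diamond q_n)$ is satisfiable in a finite linear order, and hence in $K$. By compactness, some $G\in K$ contains distinct worlds $a_i$, for $i\in\mathbb Z$, with $a_iRa_{i+1}$.

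Let $C$ be $\{0,1\}$ with the universal relation. Put $f(a_i)=i\bmod 2$, and $Z(a)=C$ for $a\notin\operatorname{dom}f$. Then $Z$ is a simulation, and transitivity gives condition 2. So $C\in K$. But $C$ refutes $\Box\Diamond p\to\Diamond\Box p$. ∎

The class $K$ in Theorem 4.4 cannot always be taken to be the class of all frames of the logic. Let $H$ be the class of frames in which every world has a reflexive successor. Hughes [12] proved that $\mathrm{ML}(H)$ is not finitely axiomatizable and that its class of frames is not elementary. By Kikot's dichotomy [13], it has no axiomatization by canonical formulae either.

**Theorem 4.6.** *Hughes's logic $\mathrm{ML}(H)$ is displayed by $\mathsf{SKT}$ with the rules*
$$\frac{X,\circ\{\circ\{\bullet\{Y\}\}\}}{X,Y}\qquad\qquad\frac{X,\bullet\{Y,Z\}\qquad X,\circ\{U\}}{X,U,\bullet\{Y\},\bullet\{Z\}}.$$
*Neither $\mathrm{TL}(H)$ nor $\mathsf{Kt}+\mathrm{ML}(H)$ is displayable.*

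*Proof.* The rules come from the primitive axioms
$$p\to\Diamond\Diamond\blacklozenge p\qquad\text{and}\qquad r\wedge\blacklozenge p\wedge\blacklozenge q\to\blacklozenge(p\wedge q)\vee\Diamond r.$$
These define the class $K$ of frames in which:

- (i) for every $x$ there are $u,w$ with $xRu$, $uRw$ and $xRw$;
- (ii) every world with two distinct predecessors is reflexive.

We show that $\mathrm{ML}(K)=\mathrm{ML}(H)$. If $u=x$ in (i), then $x$ is its own reflexive successor. Otherwise $w$ is reflexive by (ii). Hence $K\subseteq H$.

Conversely, let $F\in H$. Let $G$ consist of the nonempty finite directed paths of $F$. Put an edge from each path to its one-step extensions, and a loop on each path whose last world is reflexive. Taking the last world is a modal bounded morphism from $G$ onto $F$.

A path has at most one predecessor other than itself, which gives (ii). Each path has a reflexive extension, which serves as both $u$ and $w$ in (i). So $G\in K$, and $F$ validates $\mathrm{ML}(K)$.

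Both tense logics contain $\eta$ and are valid in $\Delta^+$. By Example 3.2 and Theorem 4.1, they are not displayable. ∎

Consequently, no class of canonical modal formulae can play the role for modal logics that primitive axioms play for tense logics.

## 5 Labeled to Display Proofs and Back with One Hidden Pair

We now add a hidden pair $\circ',\bullet'$ with its own copies of $(\mathsf{rf})$ and $(\mathsf{rp})$. Polytrees then have $R$-edges and $S$-edges, the latter coming from the hidden pair.

Fix a geometric theory $T$. Let $m\ge2$ bound its arities and the number of variables in each axiom. We write the axioms using the variables $\mathbf m=\{1,\dots,m\}$, called *registers*.

Cycles arise in a labeled sequent because its atoms share labels. We avoid them by giving each atom and each labeled formula its own branch from a common root. Along the branch, a word says which labels to load into which registers.

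### 5.1 The Calculus

**Definition 5.1 (Letters).** The *basic letters* are:

- $z$ and $h$;
- a letter $\langle I\rangle$ for each $I\subseteq\mathbf m$;
- a letter $\pi$ for each map $\pi:\mathbf m\to\mathbf m$;
- a *test* $?\varphi$ for each atom $\varphi$ over the registers.

For a large $N$ and $2\le i\le N-2$, let $Q_i$ be the $S$-path made of $i$ forward edges, one backward edge and $N-i$ forward edges. Assign two indices $i,j$ to each basic letter $a$, never using an index twice. The *wire* of $a$ is obtained by identifying the last vertices of $Q_i$ and $Q_j$. Their first vertices are its *entry* and *exit*.

A *position* is either $0$ or a pair $(a,k)$, where $k$ is a vertex of the wire of $a$ other than its entry and exit. Each position $\tau$ gives a further letter $e_\tau$. The letter $e_0$ is a single vertex, and $e_{(a,k)}$ is the wire of $a$ with its exit moved to $k$.

For a letter $a$, let $a\{X\}$ be the sequent whose polytree is the path $a$, rooted at its entry, with $X$ attached at its exit. Let $a^{-1}$ be $a$ with entry and exit exchanged. Then $X,a\{Y\}$ and $a^{-1}\{X\},Y$ are interderivable in a bounded number of display steps.

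A *word* is a sequence of letters, inverse letters, $\circ$ and $\bullet$. We define $u\{X\}$ by nesting, and $u^{-1}$ by reversing $u$ and inverting its symbols. We write $u\subseteq v_1\mid\dots\mid v_r$ for the proper rule
$$\frac{X,v_1\{Y\}\quad\cdots\quad X,v_r\{Y\}}{X,u\{Y\}},$$
and $u=v$ for the two rules $u\subseteq v$ and $v\subseteq u$.

Let $\iota$ be the identity on $\mathbf m$, and $\kappa_i$ the constant map with value $i$. Let $\varphi^\pi$ result from $\varphi$ by replacing each register $i$ by $\pi(i)$. Put
$$c_j=\langle\emptyset\rangle^{-1}\langle\{j\}\rangle,\qquad g_i^\tau=\kappa_i\,h\,e_\tau,\qquad u_\tau=z\,\langle\mathbf m\rangle\,g_1^\tau.$$

**Definition 5.2 (The calculus $\mathsf D(T)$).** Extend $\mathsf{SKT}$ by the hidden pair and the following finitely many rules.

- **(D1)** $a^{-1}a\subseteq\varepsilon$, for every letter $a$.
- **(D2)** $a\subseteq a\,b\,b^{-1}$, for basic letters $a,b$ with $b$ not a test.
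- **(D3)** ${?\varphi}\subseteq\varepsilon$ and $(?\varphi)^{-1}\subseteq\varepsilon$.
- **(D4)** $z\pi=z$, $\quad\langle I\rangle\pi=\pi\langle\pi^{-1}(I)\rangle$, $\quad\pi\,{?\varphi}={?\varphi^\pi}\,\pi$.
- **(D5)** $\langle\emptyset\rangle z\subseteq z\langle\emptyset\rangle$, $\quad\langle I\rangle c_j\subseteq c_j\langle I\setminus\{j\}\rangle$, $\quad z\,c_j\subseteq\langle\emptyset\rangle^{-1}z\langle\{j\}\rangle$.
- **(D6)** For each position $\tau$, writing $g_i$ for $g_i^\tau$:
$${?R12}\;g_1\subseteq g_2\,\bullet,\qquad{?R21}\;g_1\subseteq g_2\,\circ,\qquad{?(1{=}2)}\;g_1\subseteq g_2,$$
$$g_1\,\circ\subseteq c_2\;{?R12}\;g_2,\qquad g_1\,\bullet\subseteq c_2\;{?R21}\;g_2.$$
- **(D7)** $\varepsilon\subseteq\dots\mid u_\tau^{-1}u_\tau\mid\dots$, with one premise for each position $\tau$.
- **(D8)** For each axiom (1) of $T$, the rule $\iota\,{?\varphi_1}\cdots{?\varphi_k}\subseteq v_1v_1^{-1}\mid\dots\mid v_rv_r^{-1}$. Here $v_j$ consists of the words $c_y$, for $y$ in $\bar y_j$, followed by ${?\psi_{j1}}\cdots{?\psi_{jl_j}}$.

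### 5.2 Interpreting the Hidden Pair

Let $M$ be a structure for the signature of $T$ with a base point $o$. It need not be a model of $T$.

- A *stack* over a set with a base point is an infinite sequence in which almost all entries are the base point.
- A *state* is a pair $(\rho,\sigma)$, with $\rho:\mathbf m\to M$ and $\sigma$ a stack over $M$. The base state $(\rho_o,\sigma_o)$ has $o$ everywhere.
- A *terminal* is a pair $(\lambda,\mu)$, with $\lambda$ a stack over $M$ and $\mu$ a stack of states.

Each basic letter is a partial function on terminals. All but $h$ act on the top state of $\mu$ and change nothing else:
$$z(\rho,\sigma)=(\rho_o,\sigma),\qquad\langle I\rangle(\rho,w\sigma)=(\rho[I\mapsto w],\sigma),\qquad\pi(\rho,\sigma)=(\rho\pi,\sigma).$$
Here $\rho\pi$ maps $i$ to $\rho(\pi(i))$. The test $?\varphi$ is the identity if $M\models\varphi[\rho]$, and is undefined otherwise. Finally,
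$$h(\lambda,(\rho,\sigma)\mu)=(\rho(1)\lambda,\mu).$$

To build the frame $U(M)$, start with the terminals. Whenever $a(t)$ is defined, add a fresh copy of the wire of $a$ with entry $t$ and exit $a(t)$. Let $e_{(a,k)}(t)$ be vertex $k$ of this copy, and let $e_0(t)=t$. Every world is $e_\tau(t)$ for exactly one pair $\tau,t$.

Whether $e_\tau(\lambda,\mu)$ is defined does not depend on $\lambda$. The $R$-edges are those from $e_\tau(w\lambda,\mu)$ to $e_\tau(w'\lambda,\mu)$ with $M\models Rww'$.

A word *relates* $p$ to $q$ if its polytree maps homomorphically into $U(M)$ with entry at $p$ and exit at $q$. Concatenation of words is thus composition from left to right.

**Lemma 5.3.** *The relation of each letter is the partial function of the same name.*

*Proof.* Give the terminals level $0$, and let each $S$-edge raise the level by one. All levels lie between $0$ and $N-1$. The inner vertices of each copy of a path $Q_j$ lie strictly between these bounds.

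A homomorphism from $Q_i$ must therefore start at level $0$, end at level $N-1$, and meet neither level in between. So it runs from one end of a single copy of some $Q_j$ to the other. The two paths have the same length, so the map is an isomorphism and $i=j$.

Each vertex of level $N-1$ belongs to just one wire. Hence every homomorphism from the wire of $a$ is the embedding of one of the copies added for $a$. This proves the claim for $a$ and for each $e_{(a,k)}$. The case of $e_0$ is trivial. ∎

**Lemma 5.4.** *The inclusions (D1)–(D7) hold in $U(M)$, with $\mid$ read as union. The left side of (D8) is the identity on those terminals whose top registers satisfy the antecedent of (1). If these registers satisfy disjunct $j$, then $v_jv_j^{-1}$ relates the terminal to itself.*

*Proof.* Letters are partial functions, basic letters other than tests are total on terminals, and tests are partial identities. This gives (D1)–(D3).

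For (D4), we have $\rho_o\pi=\rho_o$ and $\rho[I\mapsto w]\pi=(\rho\pi)[\pi^{-1}(I)\mapsto w]$. Also, $\varphi$ holds under $\rho\pi$ iff $\varphi^\pi$ holds under $\rho$.

The word $c_j$ pushes an arbitrary element $y$ and pops it into register $j$. So it relates $(\rho,\sigma)$ to each $(\rho[j\mapsto y],\sigma)$. This gives the claims about (D8), and the last two inclusions of (D5) on choosing the same $y$ on both sides. The first inclusion of (D5) holds because resetting the registers commutes with discarding the top of $\sigma$.

Next, $g_i^\tau$ maps $(\lambda,(\rho,\sigma)\mu)$ to $e_\tau(\rho(i)\lambda,\mu)$. Whether this is defined depends only on $\tau$ and $\mu$. So (D6) follows from the definition of $R$. Finally, $e_\tau(w\lambda,\mu)$ is the image of $(\lambda,(\rho_o,w\sigma_o)\mu)$ under $u_\tau$, which gives (D7). ∎

### 5.3 Translating Labeled Derivations

Fix a position $\tau$, and write $g_i$ for $g_i^\tau$. Given a list $x_1,\dots,x_n$ of distinct labels and a map $\alpha$ from registers to these labels, put
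$$[\alpha]=z\,\langle\alpha^{-1}(x_1)\rangle\cdots\langle\alpha^{-1}(x_n)\rangle.$$
A *branch* for $x:A$ is a sequent $[\alpha]g_i\{A\}$ with $\alpha(i)=x$. A branch for an atom is a sequent $[\alpha]{?\varphi}\{\varepsilon\}$ such that $\alpha$ turns $\varphi$ into that atom. A sequent *represents* a labeled sequent $\Lambda$ if it consists of one branch for each item of $\Lambda$, relative to some list of the labels of $\Lambda$.

Write $X\rightsquigarrow Y$ if $Z,X$ is derivable from $Z,Y$ for every $Z$. Using the display rules, we can perform such a step at any node. In particular, we can rewrite a factor of a word by a one-premise rule, and we can copy or delete a substructure.

**Lemma 5.5.** *In $\mathsf D(T)$:*

1. *$a\{X,Y\}\rightsquigarrow a\{X\},a\{Y\}$ for each letter or inverse letter $a$. The converse holds for each letter.*
2. *$[\alpha]{?\varphi}\{Y\}$ and $[\alpha]{?\varphi}\{\varepsilon\},[\alpha]\{Y\}$ rewrite to each other.*
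3. *Any two branches for the same item rewrite to each other. Any branch rewrites to any $[\alpha]\{\varepsilon\}$.*
4. *Let $X$ consist of branches, and let primes refer to the list $y,x_1,\dots,x_n$ with $y$ new. Then $X,[\alpha]c_j\{Y\}$ is derivable from $X',[\alpha[j\mapsto y]]'\{Y\}$.*

*Proof.* (1) The first step is a contraction followed by two weakenings. For the converse, display $Z,a\{X\},a\{Y\}$ as $X,a^{-1}\{Z,a\{Y\}\}$. Split this into $X,a^{-1}\{Z\},a^{-1}a\{Y\}$ and apply (D1). Displaying $Z$ again gives $Z,a\{X,Y\}$.

(2) From left to right, make a copy. Delete $Y$ in one copy and apply (D3) in the other. Conversely, merge the common prefix $[\alpha]$ by part 1. Displaying its end gives $Z,Y,{?\varphi}\{\varepsilon\}$, which has the same polytree as $(?\varphi)^{-1}\{Z,Y\}$. Splitting and (D3) give $(?\varphi)^{-1}\{Z\},Y$, which has the same polytree as $Z,{?\varphi}\{Y\}$.

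(3) By (D4), we can move $\pi$ to the left through $[\alpha]$ and absorb it into $z$, and we can reverse these steps. So $[\alpha]\pi$ and $[\alpha\pi]$ rewrite to each other. The case $\pi=\kappa_i$ handles branches for formulae.

For $\varphi=P(i_1,\dots,i_k)$, let $\chi=P(1,\dots,k)$ and $\pi(l)=i_{\min(l,k)}$. Then $\varphi=\chi^\pi$, and (D2), weakening and (D4) give
$$[\alpha]{?\varphi}\{\varepsilon\}\rightsquigarrow[\alpha]{?\varphi}\,\pi\{\varepsilon\}\rightsquigarrow[\alpha]\pi\,{?\chi}\{\varepsilon\}\rightsquigarrow[\alpha\pi]{?\chi}\{\varepsilon\}.$$
Every step is reversible, and the result depends only on the atom represented. For the second claim, cut the branch down to $z\{\varepsilon\}$ and extend it letter by letter, using (D2) and weakening.

(4) By (D5), the word $[\alpha]c_j$ rewrites to $\langle\emptyset\rangle^{-1}[\alpha[j\mapsto y]]'$. Moving the root across its first symbol gives $\langle\emptyset\rangle\{X\},[\alpha[j\mapsto y]]'\{Y\}$. Distribute $\langle\emptyset\rangle$ over the branches of $X$ by part 1. By (D5), each prefix $\langle\emptyset\rangle[\beta]$ then rewrites to $[\beta]'$. ∎

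**Lemma 5.6.** *A derivation of $x:A$ in $\mathsf{G3Kt}+T$ can be translated in polynomial time into a derivation of $A$ in $\mathsf D(T)$.*

*Proof.* We work from the conclusion upward. Apply (D7) with $X=\varepsilon$ and $Y=A$. The premise for $\tau$ has the same polytree as $u_\tau\{\varepsilon\},u_\tau\{A\}$. Weakening leaves $u_\tau\{A\}$, which represents $x:A$.

For each $\tau$, we now follow the labeled derivation. At every inference we derive a representation of its conclusion from representations of its premises. We work on copies of the principal branches, with registers chosen by Lemma 5.5(3).

*Initial sequents.* Merge $[\alpha]g_1\{p\}$ and $[\alpha]g_1\{\bar p\}$ by Lemma 5.5(1). Display the end of the branch and apply $(\mathsf{id})$.

*Disjunction and conjunction.* Apply the same rule at the end of the branch. For a disjunction, split the resulting branch in two.

*Diamonds and equality.* For $x:\Diamond B$ and $Rxy$, take $\alpha(1)=x$ and $\alpha(2)=y$. Combine the two branches by Lemma 5.5(2). Then
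$$[\alpha]{?R12}\,g_1\{\Diamond B\}\rightsquigarrow[\alpha]g_2\{\bullet\{\Diamond B\}\}\rightsquigarrow[\alpha]g_2\{B\}.$$
The first step is (D6). For the second, display $Z,\bullet\{\Diamond B\}$ as $\circ\{Z\},\Diamond B$ and apply $(\Diamond)$. Then display $Z,B$ and weaken. The cases of $\blacklozenge$ and equality use the second and third rules of (D6) in the same way.

*Boxes.* With $\alpha(1)=x$, the rules $(\Box)$ and (D6) give
$$[\alpha]g_1\{\Box B\}\rightsquigarrow[\alpha]c_2\,{?R12}\,g_2\{B\}.$$
Lemma 5.5(4) introduces the fresh label $y$. Lemma 5.5(2) then separates the branches for $Rxy$ and $y:B$. The case of $\blacksquare$ is symmetric.

*Geometric rules.* Let $\alpha$ extend the instantiation of $\bar x$. Create $[\alpha]\{\varepsilon\}$ and absorb the branches for the antecedent atoms by Lemma 5.5(2). With (D4), this gives $[\alpha]\iota\,{?\varphi_1}\cdots{?\varphi_k}\{\varepsilon\}$. Apply (D8), and delete $v_j^{-1}\{\varepsilon\}$ in premise $j$. Introduce the fresh labels by Lemma 5.5(4), and separate the tests by Lemma 5.5(2). Delete the empty branch that remains.

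Let the labeled derivation have size $n$. Every sequent above has $O(n)$ branches of size $O(n)$. Each labeled inference needs $O(n)$ rewriting, splitting or merging steps, each with $O(n)$ display steps. The number of positions depends only on $T$, so the construction takes polynomial time. ∎

### 5.4 Translating Display Derivations

A derivation in $\mathsf D(T)$ need not consist of representations. We translate it by following it inside $U(M)$, where $M$ is the finite structure described by the current labeled sequent.

**Lemma 5.7.** *A derivation of $A$ in $\mathsf D(T)$ can be translated in polynomial time into a derivation of $x_0:A$ in $\mathsf{G3Kt}+T$.*

*Proof.* Let $\Lambda$ be a labeled sequent containing $x_0:A$. The domain of $M_\Lambda$ is the set of labels of $\Lambda$, modulo the equivalence generated by its equality atoms. Its relations are given by the atoms of $\Lambda$, and its base point is the class of $x_0$. For a label $y$, let $y^*$ be the terminal with the class of $y$ on top of its first stack and base points everywhere else.

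A *placement* of a display sequent in $\Lambda$ is a homomorphism from its polytree to $U(M_\Lambda)$ with the following property: whenever a node carries a formula $B$, its image is $y^*$ for some $y$ with $y:B\in\Lambda$.

Initially, place $A$ at $x_0^*$ in the sequent $x_0:A$. We follow the display derivation upward. Each open leaf of the labeled derivation will carry a placement of a different sequent occurrence.

Two observations are used throughout. First, if $\Lambda\subseteq\Lambda'$, the natural map $M_\Lambda\to M_{\Lambda'}$ commutes with the basic letters when applied to every entry. It therefore induces a homomorphism $U(M_\Lambda)\to U(M_{\Lambda'})$ that preserves placements. Second, the equality rules can move an item of $\Lambda$ to any equivalent labels. This takes a number of steps linear in the number of labels, and we do it without further mention.

*Display rules, contraction and weakening.* A placement of the conclusion induces one of the premise.

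*Rules (D1)–(D7).* By Lemma 5.4, some premise has a placement in the same $\Lambda$. Continue with that premise.

*Rule (D8).* By Lemma 5.4, the antecedent of the axiom holds in $M_\Lambda$ under the top registers of the image of the root. Apply the labeled rule to representatives of these registers. In its premise $j$, disjunct $j$ holds. So Lemma 5.4 places premise $j$ of (D8) there. If there are no premises, the labeled branch closes.

*Logical rules.* The principal formula sits at some $x^*$. Apply the corresponding labeled rule to $x$. For a box, send the new node to $y^*$, where $y$ is the fresh label. For $(\Diamond)$, the child node is mapped to an $R$-successor of $x^*$. This successor is $y^*$ for some $y$ with $Rxy$ true in $M_\Lambda$, so the labeled rule applies. The case of $(\blacklozenge)$ is symmetric. At $(\mathsf{id})$, we have $x:p$ and $y:\bar p$ with $x$ and $y$ equivalent, and the labeled branch closes.

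Let the display derivation have size $n$. Each of its inferences is visited at most once and introduces boundedly many labels. It produces $O(n)$ labeled inferences, each adding boundedly many items.

To store a world, list each stack up to its last non-base entry. The witnesses in Lemma 5.4 arise from worlds already stored by boundedly many pushes, pops and register updates. Each stored world therefore has $O(n)$ entries, and the construction takes polynomial time. ∎

Combining Lemmas 5.6 and 5.7 with Example 4.3, we obtain the following.

**Theorem 5.8.** *For every geometric theory $T$, the calculus $\mathsf D(T)$ extends $\mathsf{SKT}$ by one hidden pair and finitely many proper structural rules, and it has the same theorems as $\mathsf{G3Kt}+T$. For fixed $T$, cut-free derivations of a formula in either calculus translate into cut-free derivations of that formula in the other in polynomial time. For some $T$, no display calculus without a hidden pair has these theorems.*

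## 6 Concluding Remarks

For tense logics, the gap between the two formalisms has two sources: failure of finite axiomatizability and failure of preservation under shadows. Theorem 4.6 shows that $\bullet$ can overcome both for a modal logic, and Corollary 4.5 shows that it does not always suffice. One hidden pair always suffices, at polynomial cost. For instance, Theorem 5.8 applies to $\mathsf{S4.1}$, presented by a preorder and an auxiliary predicate for final worlds.

Theorem 5.8 also applies to every finite set of general path axioms, and to all labeled derivations of formulae, strict or not. It thus gives the translation sought in [4], provided the target may have one hidden pair. It does not give a translation into the original general path calculi of that paper.

Two questions remain. The modal criterion quantifies over classes of frames, and it would be useful to know when a suitable class can be computed from a labeled calculus, as it was for Hughes's logic. Also, $\mathsf D(T)$ is designed for uniformity and has many rules. Smaller calculi for particular logics may be better suited to proof search.
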